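# A Tight $\Delta^{-4}$ Lower Bound for the Equilibrium Problems of Nguyen, Strodiot and Nguyen in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the oracle complexity of the equilibrium problems for which Nguyen, Strodiot and Nguyen designed their bundle method. We keep their convergence conditions, and we assume that the feasible set is compact and that the bifunction is uniformly Lipschitz in its second argument. With suitable constant parameters, their algorithm finds a $\Delta$-stationary point in $O(\Delta^{-2})$ serious steps and $O(\Delta^{-4})$ oracle calls. Our main result is that no algorithm making local queries at feasible points, even a randomized one, can lower either exponent when the dimension may grow polynomially in $1/\Delta$. If the bifunction is also monotone, $O(\Delta^{-2}\log^3(1/\Delta))$ calls suffice. Finally, we show that the exponent 4 already occurs for $\varphi$-co-coercive variational inequalities on a ball, provided that the linearization error is required to be of order $\Delta^2$.

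**Keywords** Equilibrium problems · Bundle methods · Oracle complexity · Variational inequalities

**Mathematics Subject Classification** 90C33 · 90C60 · 49J40

## 1 Introduction

Consider a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous function $f:C\times C\to\mathbb R$ which vanishes on the diagonal and is convex in its second argument. The equilibrium problem is to

$$(EP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C.$$

It has a solution when $C$ is compact [2]. An important case is the generalized variational inequality problem (GVIP), in which $F$ is continuous, $\varphi$ is convex and

$$f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).\tag{1}$$

Mastroeni's auxiliary problem method [11] passes from $x^k$ to $x^{k+1}$ by a proximal step on $f(x^k,\cdot)$. Nguyen, Strodiot and Nguyen [15], extending [16], replaced this function by a cutting plane model. They proved convergence when there are constants $\gamma,c,d>0$ and a function $g\ge0$ such that, for all $x,y,z\in C$,

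$$\begin{aligned}(i)&\quad f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\,g(x,y),\\ (ii)&\quad f(x,z)-f(y,z)-f(x,y)\le c\,g(x,y)+d\,\|z-y\|^2.\end{aligned}$$

Their Bundle Algorithm needs $c/\gamma<1$. It stops at a $\Delta$-stationary point, that is, a point $x$ at which $f(x,\cdot)$, restricted to $C$, has a $\Delta$-subgradient of norm at most $\Delta$. The cost of reaching such a point is not estimated in [15].

We ask how far this algorithm can be improved under its own hypotheses. Suppose that $C$ has diameter at most $R$, where $R\ge1$, and that each $f(x,\cdot)$ is $L$-Lipschitz. Suppose also that the starting point satisfies $f(x^*,x^0)\le dR^2$, which is automatic when $L\le dR$. We prove that, for small $\Delta$ and unrestricted dimension, the number of oracle calls at feasible points needed in the worst case is

$$\frac{d^2L^2R^2}{\Delta^4},$$

up to factors depending only on the bound imposed on $c/\gamma$. The Bundle Algorithm attains this order with a constant stepsize and a model made of two affine pieces. Its number of serious steps is optimal at the same time.

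This is unlike convex minimization, where the optimal order is $\Delta^{-2}$ [13], whereas the bound for the bundle method with a fixed stepsize is $\Delta^{-3}$ [7, 9]. It is also unlike co-coercive variational inequalities, where Halpern's iteration needs only about $\Delta^{-1}$ operator evaluations [6]. To our knowledge, the lower bounds inherited from these two subclasses, of order $\Delta^{-2}$ calls and about $\Delta^{-1}$ different first arguments, were the only ones available under $(i)$ and $(ii)$.

The closest earlier result is the $\Omega(\Delta^{-4})$ bound of Li and Pan [10] for near-stationary points of Lipschitz weakly convex functions. It does not give our result, for two reasons. First, weak convexity carries no condition like $(i)$, which implies pseudomonotonicity. Second, the usual stationarity measure in that setting corresponds to a linearization error of order $\Delta^2$, while the test of [15] accepts the much larger error $\Delta$.

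Like [10], we use a construction in blocks, and we release hidden information one piece per call, as in [3, 12, 13]. Two further ingredients are needed. The first turns an increasing family of convex functions into a bifunction satisfying $(i)$ and $(ii)$. The second is a convex function, indexed by a path in a tree, which is almost linear on $C$ but whose subgradients disclose the path only one edge at a time.

Section 2 estimates the cost of the Bundle Algorithm, and Section 3 gives the general construction. In Section 4 we prove the lower bound and show that monotonicity reduces the exponent from 4 to 2. Section 5 treats problem (GVIP).

## 2 The Cost of the Bundle Algorithm

It is useful to separate the two tolerances of the stopping test. We write $\psi_C$ for the indicator function of $C$, and $r_+=\max\{r,0\}$.

**Definition 1** A point $x\in C$ is $(\delta,\Delta)$-stationary if some $p\in\partial_\delta(f(x,\cdot)+\psi_C)(x)$ satisfies $\|p\|\le\Delta$. It is $\Delta$-stationary if this holds with $\delta=\Delta$.

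For compact $C$, the minimax theorem shows that $(\delta,\Delta)$-stationarity is equivalent to

$$f(x,y)\ge-\delta-\Delta\|y-x\|\qquad\forall y\in C.\tag{2}$$

**Definition 2** Let $\kappa\in(0,1)$ and $d,L,R>0$. The class $\mathcal P(\kappa,d,L,R)$ consists of the problems (EP), in any dimension and with a starting point $x^0\in C$, such that:

- $C$ is compact, with diameter at most $R$;
- each $f(x,\cdot)$ is the restriction of a convex $L$-Lipschitz function on $\mathbb R^n$, denoted in the same way;
- $(i)$ and $(ii)$ hold with $c/\gamma\le\kappa$.

The subclass $\mathcal P_0(\kappa,d,L,R)$ is defined by requiring $f(x^*,x^0)\le dR^2$ for some solution $x^*$.

Since $f(x^*,x^0)\le LR$, the two classes coincide when $L\le dR$.

An algorithm knows $C$, $x^0$ and the constants, and it returns a point of $C$. It learns about $f$ through *oracle calls* at pairs $(x,y)\in C\times C$. All other computations are free. In the upper bounds, a call returns $f(x,y)$ and a subgradient of $f(x,\cdot)$ at $y$ of norm at most $L$. In the lower bounds, it may return the whole germ of $f:C\times\mathbb R^n\to\mathbb R$ at $(x,y)$.

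We recall the algorithm of [15], with the kernel $\frac12\|\cdot\|^2$, a constant stepsize $\epsilon$ and a parameter $\mu\in(0,1)$. Put $f_k=f(x^k,\cdot)$.

**Bundle Algorithm.** *Start with $k=0$ and $i=1$.*

**Step 1.** *Take a convex piecewise linear model $\bar f^i\le f_k$ on $C$, and compute*

$$y^i=\arg\min_{y\in C}\Big\{\bar f^i(y)+\frac{\|y-x^k\|^2}{2\epsilon}\Big\},\qquad p^i=\frac{x^k-y^i}{\epsilon},\qquad e^i=-\bar f^i(y^i)-\epsilon\|p^i\|^2.$$

*If $e^i\le\delta$ and $\|p^i\|\le\Delta$, return $x^k$.*

**Step 2.** *Call the oracle at $(x^k,y^i)$, obtaining $f_k(y^i)$ and a subgradient $s^i$. If $f_k(y^i)\le\mu\bar f^i(y^i)$, make a serious step: put $x^{k+1}=y^i$ and replace $(k,i)$ by $(k+1,1)$. Otherwise make a null step: replace $i$ by $i+1$. Return to Step 1.*

The first model must majorize the linearization of $f_k$ at $x^k$, which costs one call. After a null step, $\bar f^{i+1}$ must majorize on $C$ the two affine functions

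$$\bar f^i(y^i)+\langle p^i,\cdot-y^i\rangle\qquad\text{and}\qquad f_k(y^i)+\langle s^i,\cdot-y^i\rangle.\tag{3}$$

The optimality of $y^i$ gives ([15], Proposition 4)

$$e^i\ge0,\qquad f_k(y)\ge\langle p^i,y-x^k\rangle-e^i\quad\forall y\in C.\tag{4}$$

Hence the returned point is $(\delta,\Delta)$-stationary. In the next proof, the null step estimate follows the classical argument [7, 9], and the serious step estimate uses a reweighting of the Lyapunov function of [15].

**Theorem 1** *Consider a problem in $\mathcal P(\kappa,d,L,R)$ with solution $x^*$. Let $\kappa<\mu<1$, $\epsilon=\mu/(4d)$ and $\delta\ge\epsilon\Delta^2$.*

*(a) At most $1+16L^2/((1-\mu)^2\Delta^2)$ calls are made for each $k$.*

*(b) The number of serious steps is at most*
$$\frac{8d\,\big(f(x^*,x^0)+2dR^2\big)}{\mu(\mu-\kappa)\Delta^2}.$$

*(c) If $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C\times C$, this number is also at most*
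$$1+\frac2{\mu-\kappa}\ln\Big(1+\frac L{2dR}\Big)+\frac{32\,d^2R^2}{\mu(\mu-\kappa)\Delta^2}.$$

*Proof.* The optimal value in Step 1 is $-V^i$, where $V^i=e^i+\frac\epsilon2\|p^i\|^2$. Whenever the stopping test fails, $V^i>\epsilon\Delta^2/2$.

(a) The condition on the first model gives $V^1\le\epsilon L^2/2$. Suppose that $V^i\le\epsilon L^2/2$, so that $\|p^i\|\le L$, and that a null step is made. Then $f_k(y^i)-\bar f^i(y^i)\ge(1-\mu)V^i$. Combining the functions (3) with weights $1-\alpha$ and $\alpha\in[0,1]$, we get for $y\in C$

$$\begin{aligned}\bar f^{i+1}(y)+\frac{\|y-x^k\|^2}{2\epsilon}&\ge-V^i+\frac{\|y-y^i\|^2}{2\epsilon}+\alpha(1-\mu)V^i-2\alpha L\|y-y^i\|\\&\ge-V^i+\alpha(1-\mu)V^i-2\epsilon\alpha^2L^2.\end{aligned}$$

The choice $\alpha=(1-\mu)V^i/(4\epsilon L^2)\le1$ yields $V^{i+1}\le V^i-K(V^i)^2$, where $K=(1-\mu)^2/(8\epsilon L^2)$. By induction, $1/V^i\ge Ki$ as long as $V^i>0$. So the stopping test can fail only for $i<2/(K\epsilon\Delta^2)$, which proves (a).

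(b) Put
$$P_k=f(x^*,x^k),\qquad Q_k=-f(x^k,x^*),\qquad A_k=\frac{\|x^k-x^*\|^2}{2\epsilon}.$$
Then $P_k\ge0$, $Q_k\ge\gamma g(x^*,x^k)\ge0$ and $\mu A_k\le2dR^2$. Let $p_k,e_k,V_k$ be the quantities computed at the serious step from $x^k$. Expanding $\|x^k-\epsilon p_k-x^*\|^2$ and using (4) with $y=x^*$, we obtain

$$A_{k+1}\le A_k-Q_k+V_k.\tag{5}$$

Condition $(ii)$ at $(x^*,x^k,x^{k+1})$ and the test of Step 2 give

$$P_{k+1}-P_k\le-\mu(e_k+\epsilon\|p_k\|^2)+\kappa Q_k+d\epsilon^2\|p_k\|^2\le-\mu V_k+\kappa Q_k.\tag{6}$$

Thus the nonnegative quantity $P_k+\kappa A_k$ decreases at each serious step by at least $(\mu-\kappa)V_k>\mu(\mu-\kappa)\Delta^2/(8d)$. This proves (b).

(c) Now $Q_k\ge P_k$. By (5) and (6), $P_k+\mu A_k$ decreases by at least $(\mu-\kappa)P_k$. As long as $P_k>2dR^2$, this quantity exceeds $2dR^2$ and is multiplied at each step by at most $1-(\mu-\kappa)/2$. Initially it is at most $LR+2dR^2$. So the first two terms in (c) bound the number of steps made before $P_k\le2dR^2$. From that iterate on, we apply (b). □

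## 3 A General Construction

We now describe a way of producing bifunctions that satisfy $(i)$ and $(ii)$. Let $C$ be closed and convex, let $\kappa\in(0,1)$, let $T\ge1$ be an integer and put $\rho=1/(16T)$. For $t\in[0,T+1]$, let $S_t$ and $\Phi_t$ be finite convex functions on $\mathbb R^n$ such that:

(A1) $\nabla S_t$ exists and is 1-Lipschitz, and $S_s\le S_t$ on $\mathbb R^n$ for $s\le t$;

(A2) $|\Phi_t(x)-\Phi_s(x)|\le\frac14\kappa\rho\,|t-s|$ for $x\in C$;

(A3) $S_t(x)$, $\nabla S_t(x)$ and $\Phi_t(x)$ are continuous in $(t,x)$.

Define
$$\Psi_t=S_t+\Phi_t+\rho t-\tfrac14.$$
For $x\in C$, the function $t\mapsto\Psi_t(x)$ is strictly increasing. So $t\mapsto|\Psi_t(x)|$ has a unique minimizer $\tau(x)\in[0,T+1]$, and $\tau$ is continuous. We shall use the following immediate properties:

$$\tau(x)<T+1\Rightarrow\Psi_{\tau(x)}(x)\ge0,\qquad\tau(x)>0\Rightarrow\Psi_{\tau(x)}(x)\le0,\qquad\Psi_t(x)\ge0\Rightarrow\tau(x)\le t.\tag{7}$$

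In the last case, $\tau(x)$ is determined by the values $\Psi_s(x)$ with $s\le t$. Finally, for $x\in C$ and $y\in\mathbb R^n$, set

$$F(x)=\nabla S_{\tau(x)}(x),\qquad f(x,y)=\langle F(x),y-x\rangle+\Phi_{\tau(x)}(y)-\Phi_{\tau(x)}(x).\tag{8}$$

This function is continuous, convex in $y$ and zero on the diagonal.

**Proposition 1** *Under (A1)–(A3), the function (8) satisfies $(i)$ and $(ii)$ with $\gamma=1$, $c=\kappa$, $d=1/\kappa$ and*
$$g(x,y)=\tfrac14\|F(x)-F(y)\|^2+\tfrac\rho2\,|\tau(x)-\tau(y)|.$$

*Proof.* Write $t=\tau(x)$ and $s=\tau(y)$. The left-hand side of $(ii)$ equals
$$(\Phi_t-\Phi_s)(z)-(\Phi_t-\Phi_s)(y)+\langle F(x)-F(y),z-y\rangle.$$
By (A2) and Young's inequality, it is at most $\kappa g(x,y)+\|z-y\|^2/\kappa$.

To prove $(i)$, suppose that $f(x,y)\ge0$. The convexity of $S_t$ gives $\Psi_t(y)\ge\Psi_t(x)$. If $t<T+1$, then $\Psi_t(y)\ge0$, so $s\le t$ by (7). If $t=T+1$, then $s\le t$ as well. Moreover,
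$$\Psi_s(y)\ge\Psi_t(x).$$
Indeed, we have just seen this when $s=t$, and when $s<t$, (7) gives $\Psi_s(y)\ge0\ge\Psi_t(x)$.

Let $D=S_s(x)-S_s(y)-\langle\nabla S_s(y),x-y\rangle$ and $U=S_t-S_s$. Using the last inequality and (A2), we find

$$-f(y,x)=\Psi_s(y)-\Psi_s(x)+D\ge\Psi_t(x)-\Psi_s(x)+D\ge U(x)+D+\tfrac\rho2(t-s).\tag{9}$$

Since $S_s$ is convex with a 1-Lipschitz gradient, $D\ge\frac12\|\nabla S_s(x)-F(y)\|^2$ ([14], Theorem 2.1.5). By (A1) and the convexity of $S_s$,
$$0\le U(z)\le U(x)+\langle\nabla U(x),z-x\rangle+\tfrac12\|z-x\|^2\qquad\forall z\in\mathbb R^n.$$
Taking $z=x-\nabla U(x)$ gives $U(x)\ge\frac12\|F(x)-\nabla S_s(x)\|^2$. Therefore $U(x)+D\ge\frac14\|F(x)-F(y)\|^2$, and $(i)$ follows from (9). □

Our examples will depend on a hidden string. The next lemma is a version of the usual argument for randomized algorithms [3, 12].

**Lemma 1** *To each $\sigma\in\{1,\dots,q\}^N$, associate a problem with feasible set $C$ and starting point $x^0$, and subsets $G_1(\sigma),\dots,G_N(\sigma)$ of $C$. Let $\sigma$ be uniformly distributed, and assume that for each $k$:*

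*(a) for every $x\in C$, $\ \Pr[x\notin G_k(\sigma)\mid\sigma_1,\dots,\sigma_{k-1}]\le1/(4N)$;*

*(b) there is a map $O_k$ such that the answer to the call $(x,y)$ is $O_k(x,y,\sigma_1,\dots,\sigma_k)$ whenever $x,y\in G_k(\sigma)$.*

*Then, for every randomized algorithm making fewer than $N$ calls, there is a string $\sigma$ for which the output lies in $G_N(\sigma)$ with probability at least $1/2$.*

*Proof.* Fix the random choices of the algorithm. We may assume that it makes $N-1$ calls and is defined on all sequences of answers. Consider the simulated run in which the $k$-th call is answered by $O_k$. In this run, the $k$-th call depends only on $\sigma_1,\dots,\sigma_{k-1}$, and the output depends only on $\sigma_1,\dots,\sigma_{N-1}$.

Apply (a) and a union bound to these $2N-1$ points. With probability at least $1/2$, both points of the $k$-th call lie in $G_k(\sigma)$ for every $k<N$, and the output lies in $G_N(\sigma)$. On this event, (b) shows by induction that the true run is the simulated one. Averaging over the random choices of the algorithm gives the result. □

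## 4 A Lower Bound

We can now state the main result.

**Theorem 2** *Let $\kappa\in(0,1)$ and $0<\Delta\le\min\{\kappa dR/320,\ L/120\}$, and put*
$$T=\Big\lfloor\Big(\frac{\kappa dR}{320\,\Delta}\Big)^2\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac L{120\,\Delta}\Big)^2\Big\rfloor.$$
*There is a finite family of problems in $\mathcal P_0(\kappa,d,L,R)$, with a common feasible set of dimension polynomial in $T$, $m$ and $1/\kappa$, which has the following property. Every randomized algorithm making fewer than $Tm$ calls returns, on some member of the family and with probability at least $1/2$, a point $x$ such that*

$$\min_{y\in C}f(x,y)<-2\Delta R.\tag{10}$$

*For another such family, the same conclusion holds for algorithms making fewer than $T$ calls, even if each call returns the entire function $f(x,\cdot)$. If $R\ge1$, a point satisfying (10) is not $\Delta$-stationary.*

*Proof.* We first work with arbitrary integers $T,m\ge1$, and rescale at the end. Put
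$$N=Tm,\quad M=3\sqrt T,\quad\theta=\frac{\kappa\rho}{16m},\quad\zeta=\frac\theta{2mM},\quad q=\Big\lceil\frac{4NM}\theta\Big\rceil.$$

**(1) The feasible set.** Consider the words of lengths $1,\dots,m$ over $\{1,\dots,q\}$. Their number $K$ is at most $mq^m$. To each word $\nu$ attach a unit vector $u_\nu\in\mathbb R^{n_0}$, so that
$$|\langle u_\nu,u_{\nu'}\rangle|\le\zeta\qquad(\nu\ne\nu').$$
This is possible with $n_0=\lfloor4\zeta^{-2}\ln K\rfloor+1$. Indeed, by Hoeffding's inequality, two independent normalized random sign vectors violate the condition with probability at most $2e^{-n_0\zeta^2/2}$, and a union bound applies.

Let $\beta_j=m^{-1/2}$ for $j<m$, and $\beta_m=1$. For a word $\omega$ of length $m$, write $\omega|j$ for its prefix of length $j$, and set
$$v_\omega=\sum_{j=1}^m\beta_j\,u_{\omega|j}.$$
Since $\sum_j\beta_j^2\le2$ and $\sum_j\beta_j\le2\sqrt m$, we have $\|v_\omega\|^2\le2+4m\zeta\le4$. Define

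$$C=\Big\{(x_1,\dots,x_T):\ x_i=\sum_\omega\lambda_{i,\omega}v_\omega,\quad\lambda_{i,\omega}\ge0,\quad\sum_{i=1}^T\Big(\sum_\omega\lambda_{i,\omega}\Big)^2\le M^2\Big\}.$$

This is a compact convex subset of $\mathbb R^{Tn_0}$ with diameter at most $4M=12\sqrt T$. The dimension is polynomial in $T$, $m$ and $1/\kappa$. We take $x^0=0$.

Fix one representation $\lambda$ for each $x\in C$. Let $\lambda_i(x;\nu)$ be the sum of the $\lambda_{i,\omega}$ over the words $\omega$ beginning with $\nu$. If $\nu$ has length $j$, then $\beta_j^{-1}\langle u_\nu,v_\omega\rangle$ is within $2m\zeta$ of 1 when $\omega|j=\nu$, and within $2m\zeta$ of 0 otherwise. Hence, whatever representation was chosen,

$$\big|\beta_j^{-1}\langle u_\nu,x_i\rangle-\lambda_i(x;\nu)\big|\le\theta.\tag{11}$$

**(2) The bifunction.** Cut $\sigma\in\{1,\dots,q\}^N$ into $T$ consecutive words $\omega_1,\dots,\omega_T$ of length $m$. On $\mathbb R^{Tn_0}$ define
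$$\ell_{ij}(x)=\beta_j^{-1}\langle u_{\omega_i|j},x_i\rangle,\qquad b_i=\ell_{im},\qquad\pi_i=\max_{1\le j\le m}\{4\theta(m-j)-\ell_{ij}\},\qquad\chi_i=b_i+\pi_i.$$
The function $\chi_i$ is convex and $(1+\sqrt m)$-Lipschitz. The term $j=m$ shows that it is nonnegative. Since $\lambda_i(x;\omega_i|j)$ is nonincreasing in $j$, (11) gives $b_i-\ell_{ij}\le2\theta$ on $C$. Thus

$$0\le\chi_i\le4m\theta=\kappa\rho/4\quad\text{on } C.\tag{12}$$

In other words, $\pi_i$ is almost equal on $C$ to the linear function $-b_i$.

For $a\in[0,1]$ and $r\in\mathbb R$, let
$$H(a,r)=\max_{0\le w\le a}\{w(a-r)-w^2/2\}.$$
The maximizer is $w=\min\{a,(a-r)_+\}$, and

$$H(a,r)=\tfrac12w^2+a(-r)_+,\qquad\partial_rH(a,r)=-w.\tag{13}$$

So $H$ is convex in $r$, with a 1-Lipschitz derivative. By its definition, it is nondecreasing in $a$. With $a_i(t)=\min\{1,(t-i+1)_+\}$, put

$$S_t(x)=\sum_{i=1}^TH\big(a_i(t),\,b_i(x)-2\theta\big),\qquad\Phi_t=\sum_{i=1}^T(1-|t-i|)_+\,\chi_i.$$

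The gradients of $b_1,\dots,b_T$ are orthonormal, so (A1) holds. On the interval $(i-1,i)$ we have $\partial_t\Phi_t=\chi_i-\chi_{i-1}$, where $\chi_0=\chi_{T+1}=0$. So (A2) follows from (12). Condition (A3) is clear. Let $f$ be given by (8). By Proposition 1, it satisfies $(i)$ and $(ii)$ with $c/\gamma=\kappa$ and with $1/\kappa$ in place of $d$.

For $x\in C$ we have $F(x)=-\sum_iw_i\nabla b_i$, where $w_i$ is the maximizer in the $i$-th term of $S_{\tau(x)}(x)$. As $\Psi_0=-1/4$, we have $\tau(x)>0$. Then (7) and (13) give $\|w\|^2/2\le1/4$. The weights in $\Phi_t$ have sum at most 1, so $f(x,\cdot)$ is Lipschitz with constant $2+\sqrt m\le3\sqrt m$.

Consider the point $x^*=(2v_{\omega_1},\dots,2v_{\omega_T})\in C$. By (11), $b_i(x^*)\ge2-\theta\ge1+2\theta$. Hence $\Psi_{T+1}(x^*)=\rho(T+1)-1/4<0$. It follows that $\tau(x^*)=T+1$, $F(x^*)=0$ and $f(x^*,\cdot)=0$. So $x^*$ is a solution with $f(x^*,x^0)=0$.

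**(3) Each call discloses one symbol.** For $k=(i-1)m+j$ with $1\le j\le m$, let
$$G_k(\sigma)=\{x\in C:\ \lambda_i(x;\omega_i|j)<\theta\}.$$
Given $x$ and $\sigma_1,\dots,\sigma_{k-1}$, the $q$ possible values of $\lambda_i(x;\omega_i|j)$ have sum at most $M$. At most $M/\theta$ of them reach $\theta$. This proves condition (a) of Lemma 1.

Let $x\in G_k(\sigma)$. By (11), $-\theta\le\ell_{ij'}(x)<2\theta$ for all $j'\ge j$. In the maximum defining $\pi_i(x)$, the term $j$ is therefore strictly larger than every later term. Consequently, in a neighbourhood of $x$,

$$b_i<2\theta\qquad\text{and}\qquad\pi_i=\max_{j'\le j}\{4\theta(m-j')-\ell_{ij'}\}.\tag{14}$$

The last expression depends only on $\sigma_1,\dots,\sigma_k$.

Now let $x,y\in G_k(\sigma)$, and let $(x',y')\in C\times\mathbb R^{Tn_0}$ be close to $(x,y)$. By (13) and (14), $\Psi_i(x')\ge\frac12-\frac14>0$. So only the values $t\le i$ are involved in $\tau(x')$ and $f(x',y')$. For these values, the blocks after the $i$-th contribute nothing to $S_t$ or $\Phi_t$. The blocks before the $i$-th depend only on $\sigma_1,\dots,\sigma_{k-1}$.

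It remains to examine block $i$. For $t\le i$, its weight in $\Phi_t$ equals $a=a_i(t)$, and by (14) its maximizer in $S_t(x')$ is also $w_i=a$. So the terms in $b_i$ cancel. The contribution of block $i$ to $\Psi_t(x')$ is
$$\tfrac12a^2+a\big(2\theta-b_i(x')\big)+a\chi_i(x')=\tfrac12a^2+2a\theta+a\pi_i(x'),$$
and its contribution to $f(x',y')$, with $t=\tau(x')$, is $a\big(\pi_i(y')-\pi_i(x')\big)$. By (14), applied near $x$ and near $y$, the germ of $f$ at $(x,y)$ is determined by $\sigma_1,\dots,\sigma_k$. This proves condition (b).

**(4) The points of $G_N(\sigma)$ have a large gap.** Let $x\in G_N(\sigma)$. We have just seen that $\tau(x)\le T$, so $\Psi_{\tau(x)}(x)\ge0$. Since $b_i(x)\ge-\theta$ for every $i$, (12) and (13) give
$$\tfrac14\le\tfrac12\|w\|^2+3\theta T+4m\theta+\rho T\le\tfrac12\|w\|^2+\tfrac18.$$
Thus $\|w\|\ge1/2$. Define $y\in C$ by $y_i=(Mw_i/\|w\|)\,v_{\omega_i}$. By (11), $b_i(y)\ge Mw_i/\|w\|-\theta$. Also $b_i(x)<1+2\theta$ whenever $w_i>0$. Using $\sum_iw_i\le\sqrt T\|w\|$, $\theta\le1/256$ and $4m\theta\le1/64$, we obtain

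$$-f(x,y)\ge\sum_iw_i\big(b_i(y)-b_i(x)\big)-4m\theta\ge(2-3\theta)\sqrt T\,\|w\|-4m\theta>\tfrac9{10}\sqrt T.\tag{15}$$

By Lemma 1, an algorithm making fewer than $Tm$ calls returns such a point $x$, for some $\sigma$, with probability at least $1/2$.

**(5) Rescaling.** Take $T$ and $m$ as in the statement, and put $\alpha=R/(12\sqrt T)$. Replace $C$ by $\alpha C$, and $f$ by $\kappa d\alpha^2f(\cdot/\alpha,\cdot/\alpha)$. The diameter is now at most $R$. Conditions $(i)$ and $(ii)$ hold with $c/\gamma=\kappa$ and the prescribed $d$. Since $\sqrt T\ge\kappa dR/(320\sqrt2\,\Delta)$, the Lipschitz constant is at most
$$3\sqrt m\,\kappa d\alpha\le80\sqrt2\,\Delta\sqrt m\le L.$$
So the problems belong to $\mathcal P_0(\kappa,d,L,R)$. The right-hand side of (15) becomes $\kappa dR^2/(160\sqrt T)\ge2\Delta R$, which is (10).

For the second family, take $m=1$ in the construction. Then $\chi_i=0$ and $f(x,\cdot)$ is affine, so its germ determines it entirely.

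Finally, if $R\ge1$, (2) shows that a $\Delta$-stationary point satisfies $f(x,y)\ge-\Delta(1+R)\ge-2\Delta R$ on $C$. □

Theorem 1 with $\mu=(1+\kappa)/2$ and $\delta=\Delta$, together with Theorem 2, gives the announced result.

**Theorem 3** *Let $\kappa\in(0,1)$, $R\ge1$ and $0<\Delta\le\min\{4d,\ \kappa dR/320,\ L/120\}$. Consider the algorithms which find a $\Delta$-stationary point of every problem in $\mathcal P_0(\kappa,d,L,R)$ with probability greater than $1/2$. Up to factors depending only on $\kappa$:*

- *the least possible worst-case number of oracle calls is $d^2L^2R^2/\Delta^4$;*
- *the least possible worst-case number of different first arguments in these calls is $d^2R^2/\Delta^2$.*

*The Bundle Algorithm with $\mu=(1+\kappa)/2$ and $\epsilon=\mu/(4d)$ attains both orders.*

So a better exponent requires a stronger hypothesis. We show next that monotonicity is enough. The first part of the proof is the recursive regularization of Allen-Zhu [1], used for nonsmooth functions in [5] and for saddle point problems in [4].

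**Theorem 4** *Consider a problem in $\mathcal P(\kappa,d,L,R)$ with $f$ monotone, and let $0<\Delta\le L$. A $(\Delta^2/(4d),\Delta)$-stationary point can be found deterministically with*
$$O\Big(\frac{L^2}{\Delta^2}\Big[\log^3\Big(2+\frac{dR}\Delta\Big)+\log\frac{2L}\Delta\Big]\Big)$$
*calls, where the constant depends only on $\kappa$.*

*Proof.* Put
$$\Delta_0=\frac\Delta8,\qquad J=\max\Big\{1,\Big\lceil\log_2\frac{16dR}\Delta\Big\rceil\Big\},\qquad r_j=2^{-j}R,\qquad\lambda_j=\frac{\Delta_0}{4Jr_j}.$$
Starting from $x_0=x^0$, we construct points $x_1,\dots,x_J\in C$. Given $x_0,\dots,x_{j-1}$, define
$$B_j(u)=\sum_{i=1}^j\lambda_i(u-x_{i-1}),\qquad f^{(j)}(u,y)=f(u,y)+\langle B_j(u),y-u\rangle,$$
and let $z_j$ solve the equilibrium problem for $f^{(j)}$, with $f^{(0)}=f$. We shall ensure that $\|x_j-z_j\|\le r_j$. This holds for $j=0$. Assume that it holds up to $j-1$.

For $1\le i\le j$, the inequalities $f^{(i-1)}(z_{i-1},z_i)\ge0$ and $f^{(i)}(z_i,z_{i-1})\ge0$, with the monotonicity of $f^{(i-1)}$, give $\langle z_i-x_{i-1},z_{i-1}-z_i\rangle\ge0$. So $\|z_i-x_{i-1}\|$ and $\|z_i-z_{i-1}\|$ are both at most $r_{i-1}$. Summing, $\|z_j-x_{i-1}\|\le4r_i$, and therefore

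$$\|B_j(z_j)\|\le\Delta_0.\tag{16}$$

Let $\Lambda=\lambda_1+\dots+\lambda_j\in[\lambda_j,2\lambda_j]$. If $s$ is the subgradient returned at $(u,u)$, then
$$\langle s+B_j(u),u-z_j\rangle\ge-f^{(j)}(u,z_j)\ge\Lambda\|u-z_j\|^2,\qquad\|s+B_j(u)\|\le2L+\Lambda\|u-z_j\|.$$
Take $\alpha=\Lambda r_j^2/(16L^2)$, so that $(\Delta_0/(16JL))^2\le\alpha\Lambda\le1/2$. The projection $u^+$ of $u-\alpha(s+B_j(u))$ onto $C$ satisfies
$$\|u^+-z_j\|^2\le(1-\alpha\Lambda)\|u-z_j\|^2+8\alpha^2L^2.$$
Start at $x_{j-1}$, and let $x_j$ be the result of $\lceil3/(\alpha\Lambda)\rceil$ such steps. Then $\|x_j-z_j\|^2\le4e^{-3}r_j^2+r_j^2/2\le r_j^2$. The $J$ stages cost $O(J^3L^2/\Delta^2)$ calls.

Write $z=z_J$ and $r=r_J\le\Delta/(16d)$. Let $C'$ be the set of points of $C$ within $2r$ of $x_J$. The problem restricted to $C'$ is monotone and belongs to $\mathcal P(\kappa,\Delta_0/r,L,4r)$. Apply the Bundle Algorithm to it, with $\mu=(1+\kappa)/2$ and tolerances $(\Delta_0r,\Delta_0)$. By Theorem 1(a) and (c), after $O(L^2\Delta^{-2}\log(2L/\Delta))$ calls we obtain $x\in C'$ with $f(x,\cdot)\ge-5\Delta_0r$ on $C'$.

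Since $\|x-z\|\le3r$, monotonicity and (16) give $f(x,z)\le-f(z,x)\le3\Delta_0r$. For $y\in C$, put $\eta=r/(r+\|y-z\|)$. Then $z+\eta(y-z)\in C'$, so by convexity $-5\Delta_0r\le3\Delta_0r+\eta f(x,y)$. Hence
$$f(x,y)\ge-\Delta(r+\|y-z\|)\ge-4\Delta r-\Delta\|y-x\|,$$
and we conclude by (2). □

**Remark 1** If $\Delta\le4d$, the point found in Theorem 4 is $\Delta$-stationary. The exponent 2 cannot be lowered in high dimension. Indeed, $f(x,y)=\varphi(y)-\varphi(x)$ is monotone and satisfies $(i)$ and $(ii)$ with $g=0$, and a $\Delta$-stationary point minimizes $\varphi$ within $\Delta(1+R)$. For $R\ge1$, deterministic algorithms need $\Omega(L^2/\Delta^2)$ calls for that task [13].

## 5 Application to variational inequality problems

Let $f$ be given by (1). Following [15, 16], $F$ is called $\varphi$-co-coercive with constant $\gamma$ if
$$f(x,y)\ge0\ \Rightarrow\ f(y,x)\le-\gamma\|F(x)-F(y)\|^2.$$
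Every co-coercive mapping has this property, and for $\varphi=0$ it is the pseudo-Dunn property used in [8]. By Young's inequality, it implies $(i)$ and $(ii)$ with $g(x,y)=\|F(x)-F(y)\|^2$, $c=\gamma/2$ and $d=1/(2\gamma)$; see also [15], Proposition 3.

In the examples of Section 4, the nonsmooth part of $f(x,\cdot)$ varies with $x$, and $C$ has a special shape. Both features can be removed if we use the tolerances $(\gamma\Delta^2,\Delta)$. These are more demanding than $(\Delta,\Delta)$ for small $\Delta$, but Theorems 1 and 4 still apply to them. In this section a call $(x,y)$ may return the germs of $F$ and $\varphi$ at both points.

**Theorem 5** *Let $0<\Delta\le\min\{R/(2048\gamma),\ L/192\}$, and put*
$$T=\Big\lfloor\Big(\frac R{2048\,\gamma\Delta}\Big)^2\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac L{192\,\Delta}\Big)^2\Big\rfloor.$$
*There is a finite family of problems (GVIP) in $\mathcal P_0(1/2,1/(2\gamma),L,R)$, on a common Euclidean ball of dimension polynomial in $T$ and $m$, in which $F$ is $\varphi$-co-coercive on the whole space with constant $\gamma$, and which has the following property. Every randomized algorithm making fewer than $Tm$ calls fails, on some member of the family and with probability at least $1/2$, to return a $(\gamma\Delta^2,\Delta)$-stationary point.*

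*Proof.* Put
$$N=T(m+1),\qquad M=4\sqrt T,\qquad\theta=\frac1{32\,m^{3/2}},\qquad q=\Big\lceil\frac{4NM^2}{\theta^2}\Big\rceil.$$

**(1) The problems.** Let $C$ be the ball of radius $M$ around $x^0=0$ in $\mathbb R^{N\times q}$. Identify $k\in\{1,\dots,N\}$ with a pair $(i,j)$, where $1\le i\le T$ and $0\le j\le m$, in lexicographic order. For $\sigma\in\{1,\dots,q\}^N$, write $z_k(x)=z_{ij}(x)=x_{k,\sigma_k}$. Define

$$\varphi_i=\Big(\max_{1\le j\le m}\{z_{i0}-\sqrt m\,(z_{ij}+3j\theta)\}\Big)_+,\qquad\varphi=\Big(\sum_{i=1}^T\varphi_i^2\Big)^{1/2},$$

$$S_t=\tfrac12\sum_{i=1}^T\big(a_i(t)-z_{i0}\big)_+^2,\qquad a_i(t)=1-(M+2)(i-t)_+.$$

The function $\varphi$ is convex, nonnegative and $\sqrt{m+1}$-Lipschitz, and $\varphi(0)=0$. Apply Proposition 1 on the whole space, with $\Phi_t=\varphi$. It shows that the mapping $F$ in (8) is $\varphi$-co-coercive with constant $1/4$.

For $x\in C$ we have $F(x)=-\sum_iw_i\nabla z_{i0}$, where $w_i=(a_i(\tau(x))-z_{i0}(x))_+$. If $\tau(x)=0$, then $w=0$. Otherwise (7) gives $\|w\|^2\le1/2$. So $f(x,\cdot)$ is $3\sqrt m$-Lipschitz.

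Let $x^*$ be the point with $z_{i0}=1$, with $z_{ij}=m^{-1/2}$ for $j\ge1$, and with all other coordinates zero. It lies in $C$, and $F(x^*)=0$ and $\varphi(x^*)=0$. So it is a solution with $f(x^*,x^0)=0$.

**(2) Each call discloses one symbol.** Let
$$G_k(\sigma)=\{x\in C:\ |z_{k'}(x)|<\theta\text{ for all }k'\ge k\}.$$
A point of $C$ has at most $M^2/\theta^2$ coordinates of modulus at least $\theta$. This gives condition (a) of Lemma 1.

Let $k=(i,j)$ and $x\in G_k(\sigma)$. Near $x$, the functions $\varphi_{i'}$ with $i'>i$ vanish. If $j=0$, so does $\varphi_i$. If $j\ge1$, the term $j$ in $\varphi_i$ is strictly larger than every later term. Hence the germ of $\varphi$ at $x$ is determined by $\sigma_1,\dots,\sigma_k$.

Near $x$ we also have $|z_{im}|<\theta$, so that $\varphi\ge(z_{i0})_+-1/8$. Since $r_++\frac12(1-r)_+^2\ge\frac12$ for every real $r$, it follows that $\Psi_i>0$ and $\tau\le i$ near $x$. For $t\le i$ and $i'>i$ we have $a_{i'}(t)\le-M-1$, so the term $i'$ of $S_t$ vanishes near $C$. Therefore the germ of $F$ at $x$ is also determined by $\sigma_1,\dots,\sigma_k$. This proves condition (b).

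**(3) The points of $G_N(\sigma)$ are not stationary.** Let $x\in G_N(\sigma)$. Then $\tau(x)\le T$, and (7) gives
$$B:=\varphi(x)+\tfrac12\|w\|^2\ge\tfrac14-\rho T=\tfrac3{16}.$$
Obtain $\hat y$ from $x$ by adding $w_i$ to $z_{i0}$, and $(w_i+\varphi_i(x))/\sqrt m$ to each $z_{ij}$ with $j\ge1$. Then
$$\varphi(\hat y)=0,\qquad\langle F(x),\hat y-x\rangle=-\|w\|^2,\qquad\|\hat y-x\|\le r:=2\|w\|+\varphi(x).$$
Moreover, $r\le2\sqrt{2B}+B\le8B$.

The point $y=\frac M{M+r}\,\hat y$ lies in $C$. It satisfies $\|y-x\|\le2r\le16B$, and $\varphi(y)=0$ by convexity. Since $z_{i0}(\hat y)\le1$ whenever $w_i>0$,
$$\langle F(x),y-\hat y\rangle\le\frac rM\sqrt T\,\|w\|\le\tfrac12\|w\|^2+\tfrac14\varphi(x).$$
Consequently $-f(x,y)\ge\frac34B$. If $x$ were $(\frac1{16},\frac1{64})$-stationary, (2) would give $\frac34B\le\frac1{16}+\frac14B$, which contradicts $B\ge\frac3{16}$.

**(4) Rescaling.** Put $\alpha=256\gamma\Delta$. Replace $C$, $F$ and $\varphi$ by $\alpha C$, $64\Delta\,F(\cdot/\alpha)$ and $64\Delta\alpha\,\varphi(\cdot/\alpha)$. The constant of $\varphi$-co-coercivity becomes $\gamma$. The diameter becomes $2048\gamma\Delta\sqrt T\le R$, and the Lipschitz constant becomes $192\Delta\sqrt m\le L$. The tolerances $(\frac1{16},\frac1{64})$ become $(1024\gamma\Delta^2,\Delta)$. Lemma 1 completes the proof. □

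We can now compare the two assumptions on $F$ considered in [15]. A co-coercive $F$ makes the function (1) monotone, so Theorems 1, 4 and 5 give the following result.

**Theorem 6** *Fix $\gamma,L,R>0$. Consider the problems (GVIP), in any dimension, with $C$ compact of diameter at most $R$ and $f(x,\cdot)$ $L$-Lipschitz for $x\in C$. As $\Delta\to0$, the worst-case number of calls needed to find a $(\gamma\Delta^2,\Delta)$-stationary point is:*

*(a) $\Theta(\Delta^{-4})$ if $F$ is $\varphi$-co-coercive with constant $\gamma$, and the Bundle Algorithm attains this order;*

*(b) $O(\Delta^{-2}\log^3(1/\Delta))$ if $F$ is co-coercive with constant $\gamma$.*

Thus the two assumptions, which lead to the same convergence theorem in [15], have different complexity exponents. For problem (GVIP) with the looser tolerances $(\Delta,\Delta)$, we do not know whether the exponent 4 is still necessary. With these tolerances, Theorem 3 establishes it only for the full class defined by $(i)$ and $(ii)$.
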